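# Lossless quantized matrix factorization with logarithmic word length in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time algorithm that factors any integer matrix of rank $d$, with entries bounded by $\Delta$, into two integer matrices of inner dimension exactly $d$ with entries bounded by $(2d\Delta)^C$. Here $C$ is a large absolute constant. For data bounded by a polynomial in $d$, this is $O(\log d)$ bits per entry, whereas the standard polynomial-time guarantees are nearly linear in $d$. The result follows from a theorem on lattices. Given $d$ independent vectors of length at most $K$ in a lattice of rank $d$, and $d$ such vectors in its dual, we compute in polynomial time a basis that is bounded, together with its inverse, by a polynomial in $d$ and $K$. Consequently, the box constraint of quantized matrix factorization can be enforced efficiently and without extra distortion, once the box exceeds a fixed polynomial in the rank and the norm of the data. For $\Delta\ge d$, our word length is optimal in the worst case up to a constant factor.

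## I. Introduction

Quantized matrix factorization (QMF) stores a data matrix $Y\in\mathbb R^{m\times n}$ as a product of two matrices of small integers. Ashtari et al. [1] built an image codec on this model. Lupu, Samoila, Florea and Necoara [2] stated its rate–distortion form

$$
\min_{\alpha,\beta\in\mathbb Z}\ \min_{U\in\mathbb Z_{[\alpha,\beta]}^{m\times d},\,V\in\mathbb Z_{[\alpha,\beta]}^{n\times d}}\ \frac12\|Y-UV^T\|_F^2+\lambda\log_2(\beta-\alpha+1).\tag{1}
$$

They fix the box $[\alpha,\beta]$ empirically and apply regularized coordinate minimization. Their stationarity bounds do not measure the quality of the factors, since every point of a discrete feasible set is stationary. A basic question about the rate term therefore remains. *If an integer matrix of rank $d$ approximates $Y$ well, can we efficiently find factors for it in a small box?*

Over the reals this is easy: a submatrix of nearly maximal volume gives bounded factors. Rounding real factors, as in low-precision factorization [3], changes their product. Exact integer factors, which arise in integer low-rank approximation [4], require a lattice basis that is short and in which the data have small coordinates. One thus has to control a basis and its dual basis at once.

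Håstad and Lagarias [5] and Seysen [6] studied such simultaneous reduction, and Bennett, Dadush and Stephens-Davidowitz [7] gave algorithmic versions. For a matrix of rank $d$ with entries bounded by $\Delta$, the resulting guarantees are as follows.

| Method | Time | Bits per factor entry |
|---|---|---|
| Hermite normal form [8] | polynomial | $O(d\log(d\Delta))$ |
| LLL reduction [9] | polynomial | $\log_2\Delta+O(d)$ |
| Block and Seysen reduction [7] | polynomial | $\log_2\Delta+O(d\log\log d/\log d)$ |
| Seysen reduction [6], [7] | exponential in $d$ | $\log_2\Delta+O(\log^2d)$ |
| **This paper** | **polynomial** | $O(\log(d\Delta))$ |

*Contributions.* The reduction methods above search for short lattice vectors, and this search limits what they achieve in polynomial time. However, the columns and rows of the matrix already supply short primal and dual vectors. We show that these two families can be merged into one basis without solving a shortest vector problem. The results are:

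- A deterministic polynomial-time algorithm that turns full sets of independent short vectors, in a lattice and in its dual, into a well-conditioned basis (Theorem 1).
- Exact integer factorization in polynomial time, with no additional columns and $O(\log(2d\Delta))$ bits per entry, independently of $m$ and $n$ (Theorem 2). For sufficiently large polynomial boxes, QMF thus reduces to unconstrained integer approximation (Corollary 1).
- Two limits on improvement: the word length has the optimal order for $\Delta\ge d$, and a columnwise product bound of $d^{O(1)}\Delta$ would approximate the shortest vector problem within a polynomial factor (Theorem 3).

The gain over the earlier polynomial-time bounds occurs when $\log\Delta$ is small compared with $d$. The exponent $C$ is not optimized, and we make no claim of practical efficiency.

Our proof uses the gadget lattices of Micciancio and Peikert [10], a quantitative form of Schanuel's lemma, and small gcd multipliers in the manner of Storjohann [11]. Its plan resembles the splitting of free summands in algebraic K-theory [12]. The central step is a way to double such a summand repeatedly while keeping the same bound on the conditioning.

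*Notations.* We write $\mathbb Z_{[\alpha,\beta]}=\mathbb Z\cap[\alpha,\beta]$. The Euclidean and spectral norms are $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\max}$, and $A\oplus B$ is a block diagonal matrix. The cokernel of $A\in\mathbb Z^{r\times s}$ is $\mathbb Z^r/A\mathbb Z^s$. An integer matrix is *primitive* if its columns are independent modulo every prime. The dual $\Lambda^*$ of a lattice is taken within its span. For $A$ of full column rank, $A^\vee=A(A^TA)^{-1}$.

To *reduce a vector modulo* $A$ is to subtract an integer combination of the columns of $A$, so that its projection on their span has coefficients in $[-\frac12,\frac12]$. All inputs are rational, and running time counts bit operations. Every $O(1)$ is an absolute constant.

*Content.* Section II presents and analyzes the lattice algorithm. Section III applies it to QMF, and Section IV proves the limits on improvement.

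## II. Primal–dual merging for lattice bases

### A. Problem formulation

We work under the following assumption.

**Assumption 1.** *We are given a basis of a lattice $L\subset\mathbb Q^d$ of rank $d$, an integer $K\ge1$, and $d$ linearly independent vectors of norm at most $K$ in each of $L$ and $L^*$.*

A matrix is *$H$-tame* if it has full column rank and its singular values lie in $[1/H,H]$. A basis is *$H$-flat* if the norms of its Gram–Schmidt vectors lie in $[1/H,H]$. Our goal is a $(2dK)^{O(1)}$-tame basis of $L$.

We use these elementary properties throughout.

- Tameness passes to subsets of columns, to $A^\vee$, and to diagonal blocks of a square triangular matrix. The bounds multiply under matrix products.
- The shear $\begin{pmatrix}I&A\\0&I\end{pmatrix}$ is $(1+\|A\|)$-tame.
- If $X,W$ are $H$-tame and have the same column span, then $G=W^TX$ is $H^2$-tame, $X=W^\vee G$ and $W=X^\vee G^T$.
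- An $H$-tame basis is $H$-flat. The dual of an $H$-flat basis, taken in reverse order, is $H$-flat.

We also need three published results.

- **(F1)** Hermite and Smith normal forms, with their unimodular multipliers, are computable in polynomial time [8].
- **(F2)** From any basis of a lattice of rank $d$ and $d$ independent lattice vectors of norm at most $K$, one can compute in polynomial time a basis with norms at most $dK$ [13, Lemma 7.1].
- **(F3)** There is an absolute constant $c$ such that, for every integer $N\ge1$, any $J(N)=\lceil c\log^2(2N)\rceil$ consecutive integers include one coprime to $N$ [14].

### B. Primal–dual merging algorithm

A *frame* of a lattice $\Lambda$ of rank $r$ is a pair $(X,W)$ of matrices, each with $r$ independent columns, lying in $\Lambda$ and $\Lambda^*$ respectively. Its *pairing matrix* $W^TX$ is integral and nonsingular.

The algorithm first replaces $L$ by a linear image $\bar L$ with an upper triangular frame $(\bar X,\bar W)$. Every leading $k\times k$ block of its pairing matrix will have a cyclic cokernel, whose order we call $\nu_k$.

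A *state at index $k$* is a lattice $\Lambda\subset\mathbb Q^d$ with a frame $X=[X_a\ X_f]$, $W=[W_a\ W_f]$. The columns of $X_a,W_a$ are called *active*. Those of $X_f,W_f$ are called *fresh* and carry the labels $k+1,\dots,d$. We require:

- **(S1)** $X_a$ and $W_a$ span the same subspace $\mathcal A\subseteq\operatorname{span}(e_1,\dots,e_k)$. Each fresh column is a vector of $\mathcal A$ plus the projection, on the last $d-k$ coordinates, of the corresponding column of $\bar X$ or $\bar W$.
- **(S2)** For $k\le l\le d$, the pairing matrix formed from the active columns and the fresh columns up to label $l$ has a cyclic cokernel of order $\nu_l$.

Unimodular changes of the active columns preserve a state. So does adding integer combinations of active columns to fresh ones. By triangularity, declaring the columns up to label $k'$ active gives a state at index $k'$. The definition is symmetric under exchanging $(\Lambda,X,\bar X)$ with $(\Lambda^*,W,\bar W)$.

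Below, $S_{s,\nu}$ is an explicit $s\times s$ integer matrix with cokernel $\mathbb Z/\nu\mathbb Z$, built from digits in base $q$ (Lemma 3).

> **Algorithm 1 (Primal–Dual Merging, PDM)**
>
> 1. If $d\le12$, return the basis given by (F2).
> 2. Compute $\bar L=\Phi L$, its frame and the integer $R$ of Lemma 2. Set $q=(2R^2)^{21}$, $k=12$, $s=1$. Bring the active pairing matrix to $(\nu_{12})\oplus I_{11}$.
> 3. While $k<d$:
>    - (a) Pass to a lattice of smaller rank, with $3s$ active columns instead of $12s$ (Lemma 6).
>    - (b) Reduce the fresh columns modulo the active ones. Advance to $k\leftarrow\min(d,k+21s)$.
>    - (c) Set $s\leftarrow2s$. Bring the active pairing matrix to $S_{s,\nu_k}\oplus I$ (Lemma 4).
> 4. Write down a tame basis of the current lattice. Lift it through the steps 3(a) to a flat basis of $\bar L$.
> 5. Make this basis tame (Lemma 7) and return its image under $\Phi^{-1}$.

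The identity block of the pairing matrix serves as workspace, and step 3(c) uses it to create a larger one. That step raises the tameness bound to a constant power, which would be fatal if compounded over $\log d$ rounds. Step 3(a) restores a fixed bound. The directions that it removes contribute only their own Gram–Schmidt norms to the final basis, so their costs do not multiply.

### C. Analysis of PDM algorithm

In the lemmas, $H\ge2d$ denotes an integer. The first two lemmas construct the initial frame.

**Lemma 1.** *Let $j+2\le r\le d$. Let $M\in\mathbb Z^{r\times j}$ be primitive, let $A\in\mathbb Z^{r\times d}$ have a finite cyclic cokernel, and let $w\in\mathbb Z^r$. Suppose all entries are bounded by $H$. Then one can find in polynomial time $t\in\mathbb Z^d$ such that $[M\ \ w+At]$ is primitive and $\|t\|_\infty\le(d\log H)^{O(1)}$.*

*Proof.* Given $v,a\in\mathbb Z^2$ and $N\ge1$, call an integer $\tau$ *good* if every prime dividing both $N$ and $v+\tau a$ divides both $v$ and $a$. A prime dividing $a$ excludes no $\tau$, and any other prime excludes at most one residue class. By (F3) and the Chinese remainder theorem, any $J(N)$ consecutive integers contain a good one. Goodness can be tested by gcd computations.

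Use (F1) to find a surjection $\psi:\mathbb Z^r\to\mathbb Z^2$ with $\psi M=0$. It suffices to make $\psi(w+At)$ primitive. The matrix $\psi A$ has a finite cyclic cokernel. Hence its columns $a_1,\dots,a_d$ span $\mathbb Q^2$, and no prime divides all of them. Renumber them so that $a_1,a_2$ are independent, and let $g$ be the gcd of the entries of $a_1$.

Start from $v=\psi w$. For $i=d,\dots,2$, replace $v$ by $v+t_ia_i$, where $0\le t_i<2J(g)$ is good for $N=g$. A prime dividing $g$ and the resulting $v$ would divide every $a_i$, so there is no such prime. At least two values of $t_2$ are available, so we can also ensure that $N'=|\det(v,a_1)|\ne0$.

Finally, choose $0\le t_1<J(N')$ good for $v,a_1,N'$. A prime dividing $v+t_1a_1$ divides $N'$, and hence both $v$ and $a_1$, which is impossible. The bit lengths of $g$ and $N'$ are polynomial in $d$ and $\log H$, which gives the bound on $t$. ∎

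**Lemma 2.** *Let Assumption 1 hold, with $d\ge2$. In polynomial time one can find an integer $R=(2dK)^{O(1)}$ and $R^{O(1)}$-tame square matrices $\Phi,\bar X,\bar W$ with the following properties. The pair $(\bar X,\bar W)$ is an upper triangular frame of $\bar L=\Phi L$. In each leading block $G_k$ of $G=\bar W^T\bar X$, the first $k-1$ columns form a primitive matrix. The cokernel of $G_k$ is cyclic, of order $\nu_k<(2R^2)^k$.*

*Proof.* By (F2), compute bases $B_0$ of $L$ and $C_0$ of $L^*$ with norms at most $dK$. The matrix $B_0^TC_0$ is unimodular. Rounding the coordinates of $Re_j$ in these bases gives $x_j\in L$ and $w_j\in L^*$ within distance $d^2K$ of $Re_j$. Write $X_j,W_j$ for the matrices of the first $j$ vectors.

For $j=1,\dots,d-1$, use Lemma 1 with $A=B_0^TC_0$ to replace $w_j$ by $w_j+C_0t$, so that $B_0^TW_j$ is primitive. Then $W_r^TB_0$ is surjective onto $\mathbb Z^r$ for $r<d$. For $r=d$, its cokernel is generated by $e_d$, and it is finite by (2) below.

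Next, for $j=1,\dots,d-1$, use Lemma 1 with $M=W_{j+1}^TX_{j-1}$ and $A=W_{j+1}^TB_0$. It replaces $x_j$ by $x_j+B_0t$, so that $W_{j+1}^TX_j$ is primitive. The matrix $M$ is primitive because, by induction, its first $j$ rows form a primitive matrix.

Take $R=(2dK)^{c}$ with $c$ a large absolute constant. As long as all vectors have norm at most $2R$, these applications have $H=R^3$. Each vector therefore ends within $d^2K(d\log R)^{O(1)}\le R/(10d)$ of $Re_j$. By induction, $X=X_d$ and $W=W_d$ satisfy

$$
\|X-RI\|\le R/10,\qquad \|W-RI\|\le R/10.\tag{2}
$$

Put $G=W^TX$. Then $\|G-R^2I\|\le R^2/4$, so $\|G_k\|<2R^2$ and $\|G_k^{-1}\|\le2/R^2$. The first $k-1$ columns of $G_k$ form a primitive matrix by construction, so its cokernel is cyclic. Its order is $|\det G_k|<(2R^2)^k$.

Gaussian elimination gives $G=\bar W^T\bar X$, with $\bar W$ unit upper triangular and $\bar X$ upper triangular. All Schur complements have norm at most $10R^2$. The pivots $1/(G_k^{-1})_{kk}$ have absolute value at least $R^2/2$. Thus both factors have norm $R^{O(1)}$, as do their inverses $G^{-1}\bar W^T$ and $G^{-T}\bar X^T$. Finally, $\Phi=\bar XX^{-1}$ satisfies $\Phi X=\bar X$ and $\Phi^{-T}W=\bar W$. ∎

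The next lemma presents a large cyclic group by a tame matrix. The construction comes from [10].

**Lemma 3.** *Let $q\ge2$ and $1\le\nu<q^s$ be integers. The lattice*

$$
\Gamma_{s,\nu}=\Big\{z\in\mathbb Z^s:\ \sum_i q^{i-1}z_i\equiv0\pmod\nu\Big\}
$$

*has an $(sq)^{O(1)}$-tame basis $S_{s,\nu}$, computable in polynomial time. The quotient $\mathbb Z^s/\Gamma_{s,\nu}$ is cyclic of order $\nu$. Every lattice between $\Gamma_{s,\nu}$ and $\mathbb Z^s$ equals $\Gamma_{s,\nu'}$ for a divisor $\nu'$ of $\nu$.*

*Proof.* The last two claims follow because $\ell(z)=\sum_iq^{i-1}z_i$ maps $\mathbb Z^s$ onto $\mathbb Z$.

Let $q^{t-1}\le\nu<q^t$, and let $\delta\in\mathbb Z^t$ be the vector of base-$q$ digits of $\nu$. Put

$$
S_0=[\,qe_1-e_2\ \ \cdots\ \ qe_{t-1}-e_t\ \ \delta\,].
$$

The first $t-1$ columns generate the kernel of $\ell$ in $\mathbb Z^t$, and $\ell(\delta)=\nu$. So $S_0$ is a basis of $\Gamma_{t,\nu}$.

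If $S_0c=z$, then $|c_t|=|\ell(z)|/\nu\le2\|z\|_\infty$. For $i<t$ we have $qc_i-c_{i-1}=z_i-c_t\delta_i$, where $c_0=0$. Induction gives $|c_i|\le2q\|z\|_\infty$, which bounds $S_0^{-1}$.

For each $i>t$, append the column $e_i$ minus the digit vector of $q^{i-1}\bmod\nu$. This gives a basis of $\Gamma_{s,\nu}$. It is the product of a shear with entries below $q$ and $S_0\oplus I$, so it is $(sq)^{O(1)}$-tame. ∎

An identity block allows us to exchange two presentations of the same group, as in Schanuel's lemma.

**Lemma 4.** *Let $G\in\mathbb Z^{a\times a}$ and $S\in\mathbb Z^{s\times s}$, with $a,s\le d$, be $H$-tame and have cyclic cokernels of equal order. In polynomial time one can find $H^{O(1)}$-tame unimodular matrices $P,Q$ with*

$$
Q^T(G\oplus I_s)P=S\oplus I_a.
$$

*Proof.* By (F1), compute an isomorphism $\phi$ from the cokernel of $G$ to that of $S$, and integer matrices $A_1,A_2$ inducing $\phi,\phi^{-1}$. Reduce their columns modulo $S$ and $G$ respectively. This preserves the induced maps and gives $\|A_1\|,\|A_2\|\le dH$.

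With brackets denoting residue classes, consider the lattice

$$
\mathcal N=\{(u,v)\in\mathbb Z^a\times\mathbb Z^s:\ \phi[u]+[v]=0\}.
$$

The shear $(u,v)\mapsto(u-A_2v,v)$ maps $G\mathbb Z^a\times\mathbb Z^s$ onto $\mathcal N$. The shear $(u,v)\mapsto(u,v+A_1u)$ maps $\mathcal N$ onto $\mathbb Z^a\times S\mathbb Z^s$. Let $Q^T$ be their composition, followed by the exchange of $u$ and $v$.

Then $Q^T(G\oplus I_s)$ and $S\oplus I_a$ are bases of the same lattice. Hence $P=(G\oplus I_s)^{-1}Q^{-T}(S\oplus I_a)$ is unimodular. Both $P$ and $Q$ are products of a bounded number of $H^{O(1)}$-tame matrices. ∎

We now come to the central step. By giving up an identity block, we can prescribe the geometry of the remaining active vectors.

**Lemma 5.** *Consider a state with lattice $\Lambda$ and $2r$ active columns. Suppose $X_a,W_a$ are $H$-tame and $W_a^TX_a=D\oplus I_r$. Let $\rho\ge4r\|X_a\|\|D\|$ be a positive integer. In polynomial time one can find a state at the same index, with lattice $\Lambda'$ and $r$ active columns, such that:*

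1. *its active pairing matrix is $D$;*
2. *the singular values of $X_a'$ lie in $[\rho/2,3\rho]$;*
3. *any $H'$-flat basis of $\Lambda'$ extends to a $\max\{H',(\rho H)^{O(1)}\}$-flat basis of $\Lambda$.*

*Proof.* Split $X_a=[X_0\ E]$ and $W_a=[W_0\ F]$ into halves. Gram–Schmidt orthogonalization and rational scaling give a matrix $\Omega$ with the same span as $E$ and orthogonal columns of norms in $[1,2]$. Solve $EA_*D=\rho\Omega$ for $A_*$, and round it entrywise to an integer matrix $A$. Then $\|A\|\le(\rho H)^{O(1)}$. Make the unimodular changes

$$
X_0'=X_0+EAD,\qquad F'=F-W_0A^T.
$$

The active pairing matrix remains $D\oplus I_r$, since

$$
W_0^TX_0'=D,\qquad W_0^TE=0,\qquad F'^TX_0'=AD-AD=0,\qquad F'^TE=I.
$$

Moreover, $\|D\|\ge1$ gives

$$
\|X_0'-\rho\Omega\|\le\|X_a\|\Big(1+\frac r2\|D\|\Big)\le\frac\rho2,
$$

so the singular values of $X_0'$ lie in $[\rho/2,3\rho]$.

Replace $X_f$ by $X_f-EF'^TX_f$, and $W_f$ by $W_f-F'E^TW_f$. The block $F'^TE=I_r$ is now a direct summand of the whole pairing matrix. Let $\Pi$ be the orthogonal projection onto $F'^\perp$, and put $\Lambda'=\Lambda\cap F'^\perp$. This lattice has the frame

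$$
[X_0'\ \ X_f],\qquad \Pi[W_0\ \ W_f].
$$

Its pairing matrix is the previous one with the summand $I_r$ deleted, so (S2) holds. The columns of $F'$ lie in $\mathcal A$, so (S1) holds with $\mathcal A'=\mathcal A\cap F'^\perp$. This proves the first two claims.

For $x\in\Lambda$, the vector $F'^Tx$ is integral and $x-EF'^Tx\in\Lambda'$. Hence $[B'\ E]$ is a basis of $\Lambda$ whenever $B'$ is a basis of $\Lambda'$. Its Gram–Schmidt vectors are those of $B'$, followed by those of

$$
(I-\Pi)E=F'(F'^TF')^{-1}F'^TE=(F')^\vee.
$$

This matrix is $(\rho H)^{O(1)}$-tame, because $F'=W_a\binom{-A^T}{I}$. ∎

Lemma 5 makes the primal vectors long. Applying it again to the dual lattice removes that scale.

**Lemma 6.** *Consider a state with $4r$ active columns. Suppose $X_a,W_a$ are $H$-tame and $W_a^TX_a=D\oplus I_{3r}$, where $D$ is $H_0$-tame. In polynomial time one can find a state at the same index with $r$ active columns, active pairing matrix $D$, and $3H_0$-tame active matrices. Any $H'$-flat basis of its lattice lifts to a $\max\{H',H^{O(1)}\}$-flat basis of the original lattice.*

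*Proof.* We have $\|D\oplus I_r\|\le H^2$. Apply Lemma 5 with $2r$ in place of $r$, with $D\oplus I_r$ in place of $D$, and with $\rho=8rH^4$. The new active matrices $X_a'$ and $W_a'=(X_a')^\vee(D\oplus I_r)^T$ are $H^{O(1)}$-tame, and

$$
4r\|W_a'\|\|D\|\le4r\cdot\frac{2H^2}{\rho}\cdot H^2=1.
$$

We may therefore apply Lemma 5 to the dual state with $\rho=1$, and then dualize back. The resulting $W_a''$ has singular values in $[\frac12,3]$. Hence $X_a''=(W_a'')^\vee D$ is $3H_0$-tame.

To lift a flat basis, dualize it, extend it by Lemma 5, dualize back and extend again. Dualizing with reversal of the order preserves flatness. ∎

The bound $3H_0$ in Lemma 6 does not depend on $H$. This will give a flat basis of $\bar L$. Passing from a flat basis to a tame one is the triangular problem considered in [5], [6], for which we need a polynomial bound.

**Lemma 7.** *For any rational unit upper triangular $d\times d$ matrix $N$, one can compute in polynomial time an integer unit upper triangular matrix $M$ such that $NM$ is $(2d)^{O(1)}$-tame.*

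*Proof.* We may assume $d=2h$. For odd $d$, treat $N\oplus1$ and take leading submatrices.

Partition $N$ into $2\times2$ blocks. Integer column operations make the off-diagonal entry of each diagonal block at most $\frac12$ in absolute value. Factor out the block diagonal part, which is $2$-tame, on the left. It remains to treat a matrix with identity diagonal blocks.

Choose distinct primes $\kappa_1,\dots,\kappa_h$ between $h$ and $(2h)^{O(1)}$. Multiply block column $i$ on the right by $\begin{pmatrix}1&\kappa_i\\0&1\end{pmatrix}$. Write the blocks of the resulting matrix $T$ as

$$
T_{ij}=\begin{pmatrix}E_{ij}&P_{ij}\\S_{ij}&F_{ij}\end{pmatrix},\qquad\text{and put}\qquad\Sigma=S-FP^{-1}E.
$$

All five $h\times h$ matrices are upper triangular, with $E_{ii}=F_{ii}=1$, $P_{ii}=\kappa_i$, $S_{ii}=0$ and $\Sigma_{ii}=-1/\kappa_i$.

For $i<j$, the entry $\Sigma_{ij}$ depends only on blocks with both indices in $[i,j]$. The terms that involve $T_{ij}$ are

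$$
S_{ij}-\frac{E_{ij}}{\kappa_i}-\frac{F_{ij}}{\kappa_j}+\frac{P_{ij}}{\kappa_i\kappa_j}.
$$

Add block column $i$, multiplied by an integer matrix $\begin{pmatrix}a&b\\c&e\end{pmatrix}$, to block column $j$. Only the blocks $(i',j)$ with $i'\le i$ change. The entries $E_{ij},P_{ij},F_{ij},\Sigma_{ij}$ increase respectively by

$$
a+\kappa_ic,\qquad b+\kappa_ie,\qquad e,\qquad\frac{b-\kappa_ja}{\kappa_i\kappa_j}.
$$

Since $\kappa_i,\kappa_j$ are coprime, we can prescribe both integers $b+\kappa_ie$ and $b-\kappa_ja$ arbitrarily. This fixes $e$ only modulo $\kappa_j$, and leaves $c$ free. We can thus achieve

$$
|P_{ij}|\le\frac12,\qquad|\Sigma_{ij}|\le\frac1{2\kappa_i\kappa_j},\qquad|F_{ij}|\le\frac{\kappa_j}2,\qquad|E_{ij}|\le\frac{\kappa_i}2.\tag{3}
$$

Process $j$ in increasing order and, for each $j$, process $i$ in decreasing order. No operation disturbs an earlier instance of (3).

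Let $\mathcal K=\operatorname{diag}(\kappa_i)$. By (3) and $\kappa_i\ge h$, we have $\|\mathcal K^{-1}P-I\|\le\frac12$ and $\|\mathcal K\Sigma+I\|\le\frac12$. So $P,\Sigma$ are $d^{O(1)}$-tame, and $\|E\|,\|F\|\le d^{O(1)}$. Up to permutations of rows and columns, $T$ equals

$$
\begin{pmatrix}P&E\\F&S\end{pmatrix}=\begin{pmatrix}I&0\\FP^{-1}&I\end{pmatrix}\begin{pmatrix}P&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}I&P^{-1}E\\0&I\end{pmatrix},
$$

which is $d^{O(1)}$-tame.

The entries of $T$ keep a common denominator. While block column $j$ is processed, the earlier columns already satisfy the final bounds, and $\Sigma_{ij}$ is affine in the entries of that block column. Each operation therefore enlarges its largest entry by a factor of at most $d^{O(1)}$. All bit lengths remain polynomial. ∎

We can now prove the main result on lattices.

**Theorem 1.** *Under Assumption 1, PDM runs in deterministic polynomial time and returns a basis $B$ of $L$ with*

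$$
\|B\|,\ \|B^{-1}\|\le(2dK)^{C_1},
$$

*where $C_1$ is an absolute constant.*

*Proof.* If $d\le12$, the basis from (F2) has norms at most $dK$. The given dual vectors show that its determinant is at least $K^{-d}$ in absolute value. Cramer's rule then proves the claim.

Let $d>12$. By Lemmas 2 and 3, we can fix $H_0=(2dK)^{O(1)}$, with $H_0\ge2d$, such that $\bar X$, $\bar W$ and all matrices $S_{s,\nu}$ with $s\le d$ and $\nu<q^s$ are $H_0$-tame. We claim that there is an absolute constant $c$ such that every round starts with

$$
k=21s-9,\qquad W_a^TX_a=S_{s,\nu_k}\oplus I_{11s},\qquad X_a,W_a\ \text{both } H_0^{c}\text{-tame}.\tag{4}
$$

The matrix $S_{s,\nu_k}$ is defined because $\nu_k<(2R^2)^k\le q^s$.

*Initialization.* Lemma 2 gives a state at index $12$. The first eleven columns of $G_{12}$ form a primitive matrix. A bounded number of Bézout row operations therefore makes $G_{12}$ upper triangular with diagonal $(1,\dots,1,\nu_{12})$. Column operations and permutations then give $(\nu_{12})\oplus I_{11}$. Each operation raises the bound on the entries to at most a constant power. Since $S_{1,\nu_{12}}=(\nu_{12})$, this proves (4) for $s=1$.

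*One round.* Apply Lemma 6 with $r=3s$ and $D=S_{s,\nu_k}\oplus I_{2s}$. Afterwards $X_a,W_a$ are $3H_0$-tame, whatever the value of $c$.

Put $k'=\min(d,k+21s)$. By (S1), the active primal matrix after step 3(b) is

$$
[X_a\ \ T]\begin{pmatrix}I&\Theta\\0&I\end{pmatrix},\qquad\|\Theta\|_{\max}\le\frac12.
$$

Here $T$ is the diagonal block of $\bar X$ with indices $k+1,\dots,k'$, padded with zero rows. It is $H_0$-tame and orthogonal to $X_a$. So the new active primal matrix is $H_0^{O(1)}$-tame, and the same holds on the dual side.

The active columns still include blocks $E,F$ with $F^TE=I_{2s}$. Replace each other active primal column $x$ by $x-EF^Tx$, and each other active dual column $w$ by $w-FE^Tw$. These shears are $H_0^{O(1)}$-tame. They bring the active pairing matrix to $G'\oplus I_{2s}$, where $G'$ is $H_0^{O(1)}$-tame.

By (S2), the cokernel of $G'$ is cyclic of order $\nu_{k'}<q^{2s}$. Lemma 4 thus brings the active pairing matrix to

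$$
S_{2s,\nu_{k'}}\oplus I_{s+k'-k}.
$$

The active matrices are again $H_0^{O(1)}$-tame, with an exponent that depends neither on $c$ nor on the round. Choose $c$ at least this exponent and the one from the initialization. If $k'<d$, the identity block has size $22s$, so (4) holds with $2s$ in place of $s$.

*Termination.* When $k=d$, there are no fresh columns, and the pairing matrix is $S_{s,\nu_d}\oplus I_a$ for some $a$. The lattice $W_a^T\Lambda$ lies between $\Gamma_{s,\nu_d}\times\mathbb Z^a$ and $\mathbb Z^{s+a}$. By Lemma 3 it equals $\Gamma_{s,\nu'}\times\mathbb Z^a$, where $\nu'$ is its index in $\mathbb Z^{s+a}$. Hence

$$
W_a^\vee(S_{s,\nu'}\oplus I_a)
$$

is an $H_0^{c+1}$-tame basis of $\Lambda$.

Lift this basis through the applications of Lemma 6, each of which had $H=H_0^c$. The flatness bounds combine by taking maxima, so we obtain an $H_0^{O(1)}$-flat basis of $\bar L$. Write it as $\widehat BN$, where $\widehat B$ contains its Gram–Schmidt vectors. Then $\widehat B$ is $H_0^{O(1)}$-tame. With $M$ from Lemma 7, the basis $\Phi^{-1}\widehat BNM$ of $L$ satisfies the stated bound.

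*Running time.* There are $O(\log d)$ rounds, each polynomial in the bit length of its input. It remains to bound this length uniformly.

The final flat basis, once size-reduced, has norms at most $H_0^{O(1)}$ and lies in $\bar L$. It therefore has polynomial bit length. By the lifting construction, each intermediate lattice $\Lambda$ is generated by consecutive vectors of this basis, projected orthogonally to the preceding ones. So all these lattices and their duals have bases, and common denominators, of uniformly polynomial bit length.

We store each lattice in Hermite normal form. After step 3(b), all frame vectors have norm at most $H_0^{O(1)}$, and hence polynomial bit length. During the lifting, size-reducing after each step gives the same bound. ∎

## III. Quantized matrix factorization using PDM algorithm

For an integer matrix, the short vectors required by Assumption 1 come with the input.

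> **Algorithm 2 (Lossless QMF)**
>
> Input: $Z\in\mathbb Z^{m\times n}$ of rank $d\ge1$.
>
> 1. Find $d$ rows $Z_I$ of $Z$ such that $Z=\Theta Z_I$ with $\|\Theta\|_{\max}\le2$.
> 2. Run PDM on $L=Z_I\mathbb Z^n$, with $d$ independent columns of $Z_I$ as primal vectors and $e_1,\dots,e_d$ as dual vectors. Let $B$ be the output.
> 3. Return $U=\Theta B$ and $V=(B^{-1}Z_I)^T$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $Z\in\mathbb Z^{m\times n}$ of rank $d\ge1$ with $\|Z\|_{\max}\le\Delta$, Algorithm 2 computes in deterministic polynomial time $U\in\mathbb Z^{m\times d}$ and $V\in\mathbb Z^{n\times d}$ such that*

$$
Z=UV^T,\qquad\|U\|_{\max},\ \|V\|_{\max}\le(2d\Delta)^C.
$$

*Proof.* Step 1 is the standard exchange procedure for barycentric spanners [15]. Start from a nonsingular $d\times d$ submatrix, with row set $I$. If $|\Theta_{pi}|>2$, replace its $i$th row by row $p$. This more than doubles its absolute determinant, which always lies between $1$ and $(d\Delta)^d$. So polynomially many exchanges suffice.

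A basis of $L$ is available by (F1). Since $L\subseteq\mathbb Z^d$, the unit vectors lie in $L^*$. Assumption 1 therefore holds with $K=d\|Z\|_{\max}$.

The columns of $Z_I$ lie in $L$, so $V$ is integral. Also $B=Z_IM$ for an integer matrix $M$, so $U=ZM$ is integral. Finally, $UV^T=\Theta Z_I=Z$, and

$$
\|U\|_{\max}\le2\sqrt d\,\|B\|,\qquad\|V\|_{\max}\le\sqrt d\,\Delta\,\|B^{-1}\|.
$$

Theorem 1 completes the proof. ∎

This answers the question about problem (1) raised in the introduction.

**Corollary 1.** *Let $Y\in\mathbb Q^{m\times n}$ and $\Delta=1+\lceil2\|Y\|_F\rceil$. Consider (1) with a fixed box containing $[-(2d\Delta)^C,(2d\Delta)^C]$.*

1. *Any integer factors of inner dimension $d$, however large their entries, can be converted in polynomial time into feasible factors with no larger distortion. In particular, the box does not change the optimal distortion.*
2. *If the entrywise rounding of $Y$ has rank at most $d$, a global minimizer can be computed in polynomial time.*

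*Proof.* For the first claim, let $Z$ be the product of the given factors. If $\|Y-Z\|_F\ge\|Y\|_F$, return zero factors. Otherwise $\|Z\|_{\max}\le2\|Y\|_F$. Apply Theorem 2, and pad with zero columns if the rank is below $d$.

For the second claim, the rounding of $Y$ is a closest integer matrix to $Y$, and its entries are bounded by $\Delta$. Factor it in the same way, using zero factors if it vanishes. ∎

**Remark 1.** The method of [2] never increases the objective, so it can be started from these factors without losing the guarantee. Corollary 1 does not solve the general lossy problem. It shows that a box of $O(\log(2d\Delta))$ bits adds neither distortion nor computational difficulty to unconstrained integer approximation.

Two further consequences concern integer transforms. The first completes an analysis–synthesis pair to a reversible transform, and the second preconditions an integer matrix.

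**Corollary 2.** *The following tasks can be done in deterministic polynomial time, for integer inputs with entries bounded by $\Delta$.*

1. *Given $E,F\in\mathbb Z^{d\times r}$ with $F^TE=I_r$ and $r<d$, find integer matrices $U,V$ with $[E\ U]^{-1}=[F\ V]^T$ and entries bounded by $(2d\Delta)^{O(1)}$.*
2. *Given a nonsingular $G\in\mathbb Z^{d\times d}$, find a unimodular $P$ such that $GP$ is $(2d\Delta)^{O(1)}$-tame.*

*Proof.* For the first task, apply Theorem 2 to $I-EF^T$, which has rank $d-r$. This gives $EF^T+UV^T=I$. For the second, apply Theorem 1 to $G\mathbb Z^d$, whose dual contains the unit vectors, and take $P=G^{-1}B$. ∎

## IV. Limits on the word length

Theorem 1 does not promise vectors shorter than the given ones, so it is consistent with the presumed hardness of lattice reduction. The second part of the next theorem identifies a strengthening that would not be.

**Theorem 3.**

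1. *For all integers $d\ge1$ and $\Delta\ge2$, some integer matrix of rank $d$, with entries bounded by $\Delta$, forces an entry of absolute value at least $\Delta/2$ in every integer factorization of inner dimension $d$. Hence, for $\Delta\ge d$, the word length in Theorem 2 is optimal up to a constant factor.*
2. *Suppose an algorithm factors every integer matrix $Z$ of rank $d$ into integer matrices with $d$ columns satisfying*
$$
\|u^{(j)}\|_\infty\|v^{(j)}\|_\infty\le\gamma\|Z\|_{\max},\qquad j=1,\dots,d.
$$
*Then one call to it, with polynomial additional work, approximates the shortest nonzero vector of any full-rank lattice in $\mathbb Q^d$ within a factor $2d\gamma$.*

*Proof.* For the first claim, take a prime $p\in[\Delta/2,\Delta]$ and $Z=(p)\oplus I_{d-1}$. If $Z=UV^T$, one of the factors is unimodular. By symmetry, assume it is $V$. The first row of $U=ZV^{-T}$ is then nonzero and divisible by $p$.

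For the second claim, let $B_0$ be a basis of the lattice $L$. Take an integer $R\ge5d\max(\|B_0\|,\|B_0^{-1}\|)$ of polynomial bit length. Rounding the coordinates of $RI$ in $B_0$ and $B_0^\vee$ gives a frame $(X,W)$ satisfying (2). Put

$$
Z=[W\ \ B_0^\vee]^T[X\ \ B_0].
$$

This integer matrix has rank $d$, entries bounded by $(1.1R)^2$, and lower right block $I$.

Split the returned factors into upper and lower halves $U_1,U_2$ and $V_1,V_2$. Since $U_2V_2^T=I$, the matrix $B=B_0U_2$ is a basis of $L$. The off-diagonal blocks of $Z$ give $U_1=W^TB$ and $V_1=X^TB^\vee$. The columns $b_j$ of $B$ and $b_j^\vee$ of $B^\vee$ therefore satisfy

$$
\frac{(0.9R)^2}{d}\,\|b_j\|\,\|b_j^\vee\|\le\gamma(1.1R)^2,
$$

so $\|b_j\|\|b_j^\vee\|\le2d\gamma$. A shortest nonzero vector $z\in L$ has $|z^Tb_j^\vee|\ge1$ for some $j$. For this index, $\|b_j\|\le2d\gamma\|z\|$. The shortest column of $B$ is thus the required approximation. ∎

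## V. Conclusions

We have shown that separate full sets of short vectors in a lattice and in its dual can be merged, in deterministic polynomial time and with polynomial loss, into one well-conditioned basis. As a result, every integer matrix of rank $d$ with entries bounded by $\Delta$ can be factored exactly and efficiently, with $d$ columns and $O(\log(2d\Delta))$ bits per entry. It remains open whether $\log_2\Delta+O(\log d)$ bits can be reached in polynomial time, and whether some variant has constants small enough for the alphabets used in image compression.
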